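\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PX}{\mathcal{P}^\otimes(\X)}
\newcommand{\hd}{h_\downarrow}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Submodular Functions: Convexity without Transport or Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous function on a product of compact subsets of the real line extends to tuples of probability measures through their inverse cumulative distribution functions. Bach showed that this extension is convex exactly when the function is submodular. Existing arguments first solve a multi-marginal optimal transport problem, or first reduce to a finite problem. In this paper, we give a short proof that does neither: (a) one use of the submodular inequality shows that a simple exchange between two cumulative functions cannot increase their total cost, and (b) this exchange halves a bound on their difference while preserving their sum. The transport formula, which was the main ingredient of the original proof, becomes a corollary.
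\end{abstract}

\section{Introduction}

Convex methods for minimizing submodular set-functions rest on the theorem of Choquet and Lov\'asz~\cite{choquet,lovasz}: a function on $\{0,1\}^n$ is submodular if and only if its Choquet integral is convex. The main theorem of Bach~\cite[Theorem~1]{bach} carries this equivalence over to continuous functions $H$ on any product of $n$ compact subsets of $\rb$, with an extension $h$ defined on $n$-tuples of probability measures. The difficult direction is that submodularity of $H$ implies convexity of~$h$. Our goal is to prove it directly from the definition of $h$. We know of two earlier routes.

\paragraph{Proofs by duality.}
The proof in~\cite{bach}, in the line of~\cite{carlier}, identifies $h$ with the value of an optimal transport problem. It needs Kantorovich duality with optimal potentials, complementary slackness, the uniqueness of a transport plan with totally ordered support, and a perturbation that makes $H$ strictly submodular.

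\paragraph{Proofs by discretization.}
The same identification is a form of the rearrangement inequality of Lorentz~\cite{lorentz,tchen} (see~\cite{pw,bh} for its history), and this gives the simplest earlier proof that we know. One approximates a transport plan by finitely many atoms of equal mass, shows that repeated uncrossing sorts all coordinates of the atoms, passes to the limit in both the plan and its quantiles, and obtains convexity by mixing optimal plans. Alternatively, one may refine a grid on which the greedy algorithm certifies convexity~\cite[Section~4]{bach}. Elementary proofs for the Choquet integral~\cite{alfonsi,ps} also have two stages: a reduction to integer-valued functions, then a combinatorial induction (on a range that is halved at each step in~\cite{alfonsi}).

\paragraph{Lattice inequalities and convexity.}
Our argument uses ideas from other areas. The inequality in Lemma~\ref{lemma:exchange} below is called \emph{translation submodularity} in discrete convex analysis~\cite{murota,ms}, and submodular functionals that are affine along constants are known to be convex on several vector lattices~\cite{mm}. The closest argument is due to Puchert~\cite[Lemma~8]{puchert}, who builds on~\cite{brigati}: he deduces the convexity of nonlinear Dirichlet forms by repeatedly folding the difference of two functions. Our iteration is a one-sided variant of his, and we do not claim the principle as new. What we add is that, for the extension $h$, the inequality that drives the iteration is a single instance of the submodularity of $H$, integrated over the threshold.

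\medskip
The paper contains the following results:
\begin{itemize}
\item[--] We prove Bach's theorem under its original assumptions in Sections~\ref{sec:exchange} and~\ref{sec:convex}. The proof involves no transport plan, duality, finite approximation or sorting.
\item[--] We recover from it in \mysec{cons} the equivalence of the two minimization problems and the description of $h$ as a convex closure. We also show that the continuity of $H$ can be dropped.
\end{itemize}

None of the results quoted above is used in the proofs. The main theorem requires only dominated convergence and the fact that a monotone function has at most countably many discontinuities.

\section{Submodular functions and their extensions}

\subsection{Definitions}

Let $\X=\prod_{i=1}^n \X_i$, with each $\X_i\subset\rb$ compact and non-empty, and let $a$ and $b$ be the smallest and largest elements of $\X$. We write $\wedge$ and $\vee$ for the minimum and maximum. All operations and inequalities on vectors and functions are component-wise and pointwise. A function $H:\X\to\rb$ is \emph{submodular} when
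\begin{equation}
\label{eq:sub}
\forall x,y\in\X,\quad H(x\wedge y)+H(x\vee y)\leqslant H(x)+H(y).
\end{equation}

Let $\PX$ be the convex set of tuples $\mu=(\mu_1,\dots,\mu_n)$, with $\mu_i$ a Borel probability measure on $\X_i$. For $x_i\in\X_i$ and $t\in[0,1]$, set
$$
F_{\mu_i}(x_i)=\mu_i(\{y_i\in\X_i,\ y_i\geqslant x_i\}),\qquad
F_{\mu_i}^{-1}(t)=\sup\{x_i\in\X_i,\ F_{\mu_i}(x_i)\geqslant t\},
$$
and denote the corresponding $n$-tuples by $F_\mu$ and $F_\mu^{-1}(t)$.

\begin{definition}[Extension to measures~\cite{bach}]
The extension of a bounded Borel function $H:\X\to\rb$ is the function $h(\mu)=\int_0^1 H\big[F_\mu^{-1}(t)\big]dt$ on $\PX$.
\end{definition}
For the tuple of Dirac measures $\delta_x=(\delta_{x_1},\dots,\delta_{x_n})$, we have $h(\delta_x)=H(x)$.

\subsection{Representation by non-increasing functions}

Only the monotonicity of $F_\mu$ will matter. Borrowing the notation used for finite sets in~\cite{bach}, for a tuple $\rho$ of non-increasing functions $\rho_i:\X_i\to\rb$ and any $t\in\rb$, we define $\theta(\rho,t)\in\X$ by
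$$
\theta(\rho,t)_i=\sup\{x_i\in\X_i,\ \rho_i(x_i)\geqslant t\},\qquad\mbox{with }\sup\varnothing=a_i .
$$
It is non-decreasing in $\rho$ and non-increasing in $t$. For two such tuples $\rho,\sigma$ and a constant $c$,
\begin{equation}
\label{eq:rules}
\begin{gathered}
\theta(\rho\wedge\sigma,t)=\theta(\rho,t)\wedge\theta(\sigma,t),\qquad
\theta(\rho\vee\sigma,t)=\theta(\rho,t)\vee\theta(\sigma,t),\\
\theta(\rho+c,t)=\theta(\rho,t-c).
\end{gathered}
\end{equation}
The first two rules hold because $\{\rho_i\geqslant t\}$ and $\{\sigma_i\geqslant t\}$ are initial segments of $\X_i$, so that one contains the other.

Let $\R$ be the set of such tuples with values in $[0,1]$. For $\rho\in\R$, we have $\theta(\rho,t)=b$ if $t\leqslant 0$ and $\theta(\rho,t)=a$ if $t>1$, and we set
$$
\hd(\rho)=\int_0^1 H\big[\theta(\rho,t)\big]dt .
$$
Then $h(\mu)=\hd(F_\mu)$, and the map $\mu\mapsto F_\mu\in\R$ is affine.

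\section{Convexity of the extension}

\subsection{Exchange between two cumulative functions}
\label{sec:exchange}

Wherever $\rho$ exceeds $\sigma+c$, we take the excess from $\rho$ and give it to $\sigma$.

\begin{lemma}[Exchange inequality]
\label{lemma:exchange}
Let $H$ be bounded, Borel and submodular. For $\rho,\sigma\in\R$ and $c\geqslant 0$, let $\rho'=\rho\wedge(\sigma+c)$ and $\sigma'=(\rho-c)\vee\sigma$. Then $\rho',\sigma'\in\R$, $\rho'+\sigma'=\rho+\sigma$, and
$$
\hd(\rho')+\hd(\sigma')\leqslant\hd(\rho)+\hd(\sigma).
$$
\end{lemma}
\begin{proof}
The tuples $\rho'$ and $\sigma'$ are non-increasing with values in $[0,1]$. Moreover, $\rho'$ and $\sigma'+c$ are the minimum and the maximum of $\rho$ and $\sigma+c$, so the sum is preserved. For the same reason, by \eq{rules}, the points $x=\theta(\rho,t)$ and $y=\theta(\sigma,t-c)$ satisfy $x\wedge y=\theta(\rho',t)$ and $x\vee y=\theta(\sigma',t-c)$. Thus \eq{sub} reads
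$$
H\big[\theta(\rho',t)\big]-H\big[\theta(\rho,t)\big]\ \leqslant\ H\big[\theta(\sigma,t-c)\big]-H\big[\theta(\sigma',t-c)\big].
$$
The left side vanishes for $t\notin[0,1]$, and the right side for $t-c\notin[0,1]$. Integrating over $t\in\rb$ gives $\hd(\rho')-\hd(\rho)\leqslant\hd(\sigma)-\hd(\sigma')$.
\end{proof}

\subsection{From exchanges to convexity}
\label{sec:convex}

Exchanges with $c=0$ and then $c=\frac12,\frac14,\frac18,\dots$ drive any pair to its midpoint.

\begin{theorem}[Convexity is equivalent to submodularity]
\label{theo:main}
Let $H:\X\to\rb$ be continuous. Then $h$ is convex on $\PX$ if and only if $H$ is submodular.
\end{theorem}
\begin{proof}
Let $H$ be submodular. We show that $\hd$ is convex on $\R$. Fix $\rho,\sigma\in\R$ and let $m=\frac12(\rho+\sigma)$.
\begin{itemize}
\item[(1)] \emph{Halving.} An exchange turns the difference $d$ of a pair into $d\wedge(2c-d)$, which lies in $[0,c]$ whenever $d$ lies in $[0,2c]$. Start from $(\rho^0,\sigma^0)=(\rho\vee\sigma,\rho\wedge\sigma)$, which is the exchange with $c=0$ up to the order of the pair. Let $(\rho^k,\sigma^k)$ be the exchange of $(\rho^{k-1},\sigma^{k-1})$ with $c=2^{-k}$. By Lemma~\ref{lemma:exchange}, for all $k\geqslant 0$,
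$$
\rho^k+\sigma^k=2m,\qquad 0\leqslant\rho^k-\sigma^k\leqslant 2^{-k},\qquad
\hd(\rho^k)+\hd(\sigma^k)\leqslant\hd(\rho)+\hd(\sigma).
$$

\item[(2)] \emph{Limit.} Since $m-2^{-k}\leqslant\sigma^k\leqslant\rho^k\leqslant m+2^{-k}$, we have
\begin{equation}
\label{eq:squeeze}
\theta(m,t+2^{-k})\leqslant\theta(\sigma^k,t)\leqslant\theta(\rho^k,t)\leqslant\theta(m,t-2^{-k}).
\end{equation}
As $\theta(m,\cdot)$ is monotone, all four terms tend to $\theta(m,t)$ for all but countably many $t$. By continuity of $H$ and dominated convergence, $2\hd(m)\leqslant\hd(\rho)+\hd(\sigma)$.

\item[(3)] \emph{Other weights.} Subtracting a constant, we may assume that $H(a)=0$. For $\lambda\in(0,1)$, the identity $\theta(\lambda\rho,t)=\theta(\rho,t/\lambda)$ then gives $\hd(\lambda\rho)=\lambda\hd(\rho)$ on $\R$. Applying the midpoint inequality to $\lambda\rho$ and $(1-\lambda)\sigma$, we get
$$
\hd\big(\lambda\rho+(1-\lambda)\sigma\big)=2\hd\Big(\frac{\lambda\rho+(1-\lambda)\sigma}{2}\Big)\leqslant\lambda\hd(\rho)+(1-\lambda)\hd(\sigma).
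$$
\end{itemize}

The converse is the usual two-point argument~\cite{lorentz,lovasz,bach}. For $\mu=\frac12(\delta_x+\delta_y)$, the point $F_\mu^{-1}(t)$ is $x\vee y$ for $t\in(0,\frac12]$ and $x\wedge y$ for $t\in(\frac12,1]$. Hence the convexity inequality $2h(\mu)\leqslant h(\delta_x)+h(\delta_y)$ is exactly \eq{sub}.
\end{proof}

\paragraph{Example.}
For a set-function on $\{0,1\}^3$, we record only the probabilities $\rho_i(1)$. The pair $(1,\frac12,\frac14)$, $(0,0,\frac14)$ is already ordered. The exchange with $c=\frac12$ turns it into $(\frac12,\frac12,\frac14)$, $(\frac12,0,\frac14)$. After the exchange with $c=\frac14$, both vectors equal the midpoint $(\frac12,\frac14,\frac14)$.

\section{Consequences}
\label{sec:cons}

The proof of the main theorem is complete. We now recover the two results that accompany it in~\cite{bach}, and then weaken its regularity assumption.

\subsection{Minimization}

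The following is~\cite[Theorem~2]{bach}, with the averaging argument used there.

\begin{theorem}[Exact convex relaxation]
Let $H$ be continuous and submodular. Minimizing $h$ over $\PX$ is a convex problem with value $\min_\X H$. Its solutions are the tuples $\mu$ such that $F_\mu^{-1}(t)$ minimizes $H$ for almost every $t\in[0,1]$.
\end{theorem}
\begin{proof}
Convexity is Theorem~\ref{theo:main}. The integrand defining $h(\mu)$ is at least $\min_\X H$, so $h(\mu)\geqslant\min_\X H$, with equality exactly under the stated condition. Equality holds at $\delta_x$ for any minimizer $x$ of $H$.
\end{proof}

\subsection{Convex closure and optimal transport}

Let $\Pi(\mu)$ be the set of probability measures on $\X$ with marginals $\mu_1,\dots,\mu_n$. The next statement is Lorentz's inequality in the form of~\cite[Proposition~4]{bach}, where it precedes the convexity theorem.

\begin{proposition}[Transport formula]
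Let $H$ be continuous and submodular. For all $\mu\in\PX$,
$$
h(\mu)=\min_{\gamma\in\Pi(\mu)}\int_\X H\,d\gamma .
$$
Moreover, $h$ is the largest convex and weakly lower semi-continuous function $g$ on $\PX$ such that $g(\delta_x)\leqslant H(x)$ for all $x\in\X$.
\end{proposition}
\begin{proof}
Any such $g$ satisfies $g(\mu)\leqslant\int H\,d\gamma$ for all $\mu$ and all $\gamma\in\Pi(\mu)$. For finitely supported $\gamma$, this is convexity. The general case follows because finitely supported measures are weakly dense.

The function $h$ is one of these functions $g$. Indeed, it is convex by Theorem~\ref{theo:main}. It is weakly continuous by dominated convergence, since weak convergence of probability measures on $\rb$ implies convergence of their quantile functions at every continuity point of the limit~\cite[Lemma~21.2]{vdv}.

Finally, let $\gamma$ be the law of $F_\mu^{-1}(t)$ for $t$ uniform on $(0,1]$. By left-continuity of $F_{\mu_i}$, we have $F_{\mu_i}^{-1}(t)\geqslant x_i\Leftrightarrow t\leqslant F_{\mu_i}(x_i)$, so $\gamma\in\Pi(\mu)$. Since $\int H\,d\gamma=h(\mu)$, both claims follow.
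\end{proof}

\subsection{Discontinuous functions}

Burchard and Hajaiej~\cite{bh} extended Lorentz's inequality to Borel functions by factoring them through Lipschitz-continuous ones. The corresponding convexity statement needs only the standard device of subtracting a separable function to make $H$ monotone.

\begin{proposition}[Borel functions]
Theorem~\ref{theo:main} holds for every bounded Borel function $H$.
\end{proposition}
\begin{proof}
Continuity was used only in step~(2). Let $H$ be submodular and let $v_i(x_i)$ be its value at the point $b$ with the $i$-th coordinate replaced by $x_i$. The function $H(x)-\sum_i v_i(x_i)$ is submodular, and it is non-decreasing in each variable by \eq{sub}. Its extension differs from $h$ by the affine function $\sum_i\int v_i\,d\mu_i$. We may thus assume that $H$ is non-decreasing. Applying $H$ then preserves the inequalities in \eq{squeeze}, and the four resulting terms tend to $H[\theta(m,t)]$ at every continuity point of this monotone function of $t$. Dominated convergence applies as before.
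\end{proof}

\section{Discussion}

We have derived the convexity of the extension from one comparison, between the points at threshold $t$ for one tuple and at threshold $t-c$ for the other. Two features of the argument may be useful elsewhere:
\begin{itemize}
\item[--] \textbf{A fixed schedule}: the exchanges use the same values of $c$ for all functions, measures and dimensions. Atoms, gaps in the sets $\X_i$, and ties between cumulative functions need no separate treatment.
\item[--] \textbf{Choquet integrals}: superlevel sets of arbitrary functions also obey the rules in \eq{rules}, with intersection and union. The same exchanges therefore apply to the Choquet integral of a monotone submodular set-function, without the reduction to integer values made in~\cite{alfonsi,ps}.
\end{itemize}

\end{document}
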